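# Positive selection on many traits: sharp bounds on causal effects for the always-survivor and other populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on causal effects under truncation by death are often tightened by assuming that always-survivors stochastically dominate other subjects. The usual justification is that healthier or abler subjects are more likely to survive and also have better outcomes. With two latent traits, this justification does not imply dominance. We determine what it does imply in a randomized experiment with integrable outcomes, when survival and outcomes are nondecreasing in an associated vector of traits of unspecified dimension.

Without monotonicity of survival, we obtain finite sharp bounds for the always-survivors with any number of arms. With monotonicity, we obtain sharp bounds for every principal stratum that survives in both compared arms. These cannot in general be computed arm by arm. In the basic case one trims the differences of independent pairs of outcomes. Sharpness rests on a converse to the Harris inequality, proved with a Poisson process. Finitely many independent traits attain every interior value, but in some trials no fixed number of them comes arbitrarily close to the bound. For a binary instrument and treatment, the same construction gives sharp bounds on the complier effect without an exclusion restriction, and all testable implications of positive selection under exclusion and monotonicity.

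## 1 Introduction

Quality of life is measured only for patients who are alive, and wages only for people who are employed. When treatment affects who survives, even a randomized experiment compares different populations of survivors. Frangakis and Rubin (2002) therefore defined effects within principal strata, which group subjects by their potential survival statuses.

These effects are usually only partially identified. Zhang and Rubin (2003), Imai (2008) and Lee (2009) bounded the survivor average causal effect (SACE) by trimming each arm, as in Horowitz and Manski (1995). Huber and Mellace (2015) treated other strata, and Luo, Li and He (2023) treated several arms. To narrow the bounds, much of this literature assumes that the outcomes of always-survivors dominate those of other strata (Zhang, Rubin and Mealli, 2008; Blanco, Flores and Flores-Lagunes, 2013). Flores and Flores-Lagunes (2013) used similar orderings to bound complier effects without an exclusion restriction. Chen, Cui and Yang (2024), our starting point, placed several strata and assumptions in one framework by writing effects as integrals of tail probabilities.

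Other work relaxes monotonicity (Okamoto, 2023), limits departures from principal ignorability (Chen, Harhay and Li, 2026), or restricts a cross-world correlation (Tian et al., 2026). Positive dependence between selection and a single outcome underlies Manski and Pepper (2000) and Blundell et al. (2007). Positive dependence between potential outcomes has been used to study the distribution of individual effects (Frandsen and Lefgren, 2021; Mandel and Rodan, 2026).

However, Chen, Cui and Yang point out that the meaning of dominance is unclear. They motivate it, as is customary, by the greater motivation or capability of those who would be employed in either arm. This argument names two traits, and it fails for two traits. Let $U_1,U_2$ be independent fair binary variables. Let survival $S(z)$ and the outcome $Y(z)$ under treatment $z$ be
$$
S(0)=U_1,\qquad S(1)=\max(U_1,U_2),\qquad Y(0)=Y(1)=U_2. \tag{1.1}
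$$
Every variable is nondecreasing in both traits, and treatment changes nobody's outcome. Yet the lower bound on the SACE under monotonicity and dominance is $2/3-1/2=1/6$. The mechanism is the familiar one by which selection creates negative dependence between traits; see Wrigley-Field (2019) for multidimensional frailty. To our knowledge, the sharp bounds implied by the justification itself have not been found.

We call that justification *positive selection* (Assumption 2). For randomized experiments with integrable outcomes, our contributions are as follows.

1. Without monotonicity, we find the identified set of the SACE for any number of arms. It is bounded whenever each arm has survivors. With two arms, and outcomes defined for everyone, we also find sharp one-sided bounds for the protected or harmed stratum.
2. With monotonicity, we find the identified set of the effect in every stratum that survives in both compared arms. A product inequality links the arms, and we prove that no further restriction affects the bounds.
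3. We show that these bounds are unchanged if the traits must be independent, but can change if their number is also fixed.
4. With a binary instrument and treatment, we obtain sharp bounds on the complier average causal effect (CACE) without exclusion. Under exclusion and monotonicity, we obtain a complete set of testable implications.

Validity follows from the correlation inequality of Harris (1960) and Esary, Proschan and Walkup (1967), which VanderWeele and Robins (2010) used to sign associations in causal graphs. The main work is sharpness. Positive selection is a nonconvex restriction, and increasing functions of independent variables obey constraints beyond the Harris inequality (Kahn, 2022; Gladkov, 2023).

Section 2 states the model. Sections 3 and 4 give the bounds without and with monotonicity. Section 5 treats covariates and estimation, Sections 6 and 7 give illustrations, and Section 8 concludes. Proofs are in Appendix A and the extension to noncompliance is in Appendix B.

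## 2 Truncation by death under positive selection

Let $Z\in\{0,\dots,K\}$ be the assigned arm. Let $S(z)\in\{0,1\}$ indicate survival under arm $z$, and let $Y(z)$ be the outcome, defined when $S(z)=1$. Always-survivors have $S(z)=1$ for every $z$. When $K=1$, the protected stratum has $S(1)>S(0)$ and the harmed stratum has $S(1)<S(0)$.

**Assumption 1 (Randomization).** We observe $Z$, $S=S(Z)$ and, if $S=1$, $Y=Y(Z)$. Every arm has positive probability, and $Z$ is independent of all potential variables.

The data identify $p_z=\Pr(S=1\mid Z=z)$ and the distribution function $F_z$ of $Y$ among the survivors of arm $z$. Throughout, $p_z>0$ and $F_z$ has a finite mean $\mu_z$. With $Q_z$ the quantile function of $F_z$, the means of its lowest and highest fractions $\kappa$ are
$$
\underline\mu_z(\kappa)=\frac1\kappa\int_0^\kappa Q_z,\qquad \overline\mu_z(\kappa)=\frac1\kappa\int_{1-\kappa}^1Q_z .
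$$
We use $Q_X,\underline\mu_X,\overline\mu_X$ likewise for a random variable $X$.

A random vector $U$ is *associated* if $\operatorname{Cov}\{h(U),k(U)\}\ge0$ for all bounded, coordinatewise nondecreasing $h$ and $k$. Vectors with independent coordinates are associated.

**Assumption 2 (Positive selection).** There is an associated vector $U$ of traits such that, for every $z$, $S(z)$ is a nondecreasing function of $U$, and $Y(z)$ is a nondecreasing function of $U$ on $\{S(z)=1\}$.

The dimension and distribution of $U$ are unspecified, and its coordinates may include individual noise. The assumption does not restrict the direction of any treatment effect. We allow outcome functions to be infinite on null sets.

Call an event increasing or decreasing if its indicator is nondecreasing or nonincreasing in $U$. For increasing $\mathcal C$ and decreasing $\mathcal D$, association gives
$$
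\Pr(\mathcal C\cap\mathcal D)\le\Pr(\mathcal C)\Pr(\mathcal D). \tag{2.1}
$$
A model is *compatible* if it satisfies the stated assumptions and reproduces the observed distribution. The *identified set* of an effect is its set of values over compatible models.

## 3 Nonparametric bounds without monotonicity

Fix distinct arms $z,z'$, and let the SACE be the mean of $Y(z)-Y(z')$ among always-survivors. For $\prod_kp_k\le\pi\le\min_kp_k$, define
$$
r=\max\Big\{\pi,\prod_{k\ne z'}p_k\Big\},\qquad \lambda=\frac{rp_{z'}}{\pi},\qquad \omega=\frac{\pi-rp_{z'}}{(1-r)p_{z'}},
$$
$$
R_0(z,z')=\max_\pi\Big\{\overline\mu_z(\pi/p_z)-\lambda\mu_{z'}-(1-\lambda)\underline\mu_{z'}(\omega)\Big\}. \tag{3.1}
$$
The last term is zero when $\lambda=1$.

**Theorem 3.1.** Under Assumptions 1 and 2, the identified set of the SACE is the bounded interval $[-R_0(z',z),R_0(z,z')]$. Each of its points is attained with finitely many independent traits.

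The proof is in Appendix A.2. Without Assumption 2, the data cannot establish that always-survivors exist once $\sum_k(1-p_k)\ge1$. Theorem 3.1 needs no such limit on mortality.

For the protected stratum, the effect $\Delta_1=E\{Y(1)-Y(0)\mid S(1)>S(0)\}$ requires outcomes that exist even when unobserved, such as wage offers.

**Theorem 3.2.** Let $K=1$ and $p_1>p_0$. Suppose Assumptions 1 and 2 hold with $Y(0)$ and $Y(1)$ defined, integrable and nondecreasing in $U$ on the whole population. With or without the restriction $S(1)\ge S(0)$, the identified set of $\Delta_1$ is
$$
\left[\underline\mu_1\Big(\frac{p_1-p_0}{p_1}\Big)-\overline\mu_0\Big(\frac{p_1-p_0}{1-p_0}\Big),\ \infty\right).
$$

The proof is in Appendix A.3. The lower bound is finite without any restriction on the support. When $p_0>p_1$, exchanging the arms gives a sharp upper bound for the harmed stratum.

## 4 Nonparametric bounds with monotonicity

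**Assumption 3 (Monotonicity).** $S(0)\le S(1)\le\dots\le S(K)$ almost surely.

Put $S(-1)=0$ and $p_{-1}=0$. Fix $-1\le i<j\le K$ with $p_i<p_j$, and distinct arms $z,z'\ge j$. Define
$$
M=\{S(i)=0,\ S(j)=1\},\qquad \Delta=E\{Y(z)-Y(z')\mid M\}.
$$
Thus $M$ is any principal stratum, or union of consecutive strata, in which both outcomes exist. The always-survivors correspond to $(i,j)=(-1,0)$. Write
$$
e=p_j,\qquad b=1-p_i,\qquad m=e+b-1=\Pr(M),\qquad q=1-p_{z'},
$$
$$
C(x)=\min\big[e,\ p_z\{1-F_z(x)\}\big],\qquad D(x)=\min\{b,\ q+p_{z'}F_{z'}(x)\}.
$$
Note that $m\le eb$ and $m\le b-q$.

### 4.1 Outcome distributions

The first result describes exactly how high $Y(z)$ and how low $Y(z')$ can be in $M$ at the same time.

**Theorem 4.1.** Let $G,G'$ be distribution functions. Under Assumptions 1–3, there is a compatible model with
$$
\Pr\{Y(z)\le x\mid M\}\le G(x),\qquad \Pr\{Y(z')\le x\mid M\}\ge G'(x)\qquad\text{for all }x
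$$
if and only if, for all $x,x'$,
$$
mG'(x')\le p_{z'}F_{z'}(x')\qquad\text{and}\qquad m\{G'(x')-G(x)\}\le C(x)D(x'). \tag{4.1}
$$

The proof is in Appendices A.4 and A.5. Consider any contrast that increases stochastically in the first distribution and decreases in the second, such as a difference of quantiles. Its sharp upper bound is its supremum over (4.1).

### 4.2 Average effects

For means, this optimization reduces to two scalars. Define
$$
R(z,z')=\inf_{\theta,y\in\mathbb R}\left[\theta+\frac1m\int_y^\infty C(s+\theta)D(s)\,ds+\frac1m\int_{-\infty}^y\{D(s)-q\}\,ds\right]. \tag{4.2}
$$

**Theorem 4.2.** Under Assumptions 1–3, the identified set of $\Delta$ is the bounded interval $[-R(z',z),R(z,z')]$. If $p_{z'}=1$, then
$$
R(z,z')=\overline\mu_{X-X'}\Big(\frac m{eb}\Big), \tag{4.3}
$$
where $X$ and $X'$ are independent draws from the highest fraction $e/p_z$ of $F_z$ and the lowest fraction $b$ of $F_{z'}$.

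The proof is in Appendix A.6. Applying (2.1) to each arm separately would give $\overline\mu_X\{m/(eb)\}-\underline\mu_{X'}\{m/(eb)\}$. Formula (4.3) keeps the same fraction but applies it to differences of pairs. The two arms share the same traits, so they cannot in general both reach their separate extremes.

For the standard two-arm problem the result has a simple form.

**Corollary 4.1.** Let $K=1$ and $p_1<1$. Under Assumptions 1–3, the identified set of the SACE is
$$
\Big[\,p_1\mu_1+(1-p_1)\underline\mu_1(\omega)-\mu_0,\ \ \overline\mu_1(p_0/p_1)-\mu_0\Big],\qquad \omega=\frac{p_0(1-p_1)}{p_1(1-p_0)}.
$$

The upper bound is that of Zhang and Rubin and of Lee. The lower bound trims by the odds ratio of survival instead of the risk ratio, and gives the trimmed mean a weight equal to the death rate. In example (1.1) it equals the true effect, zero.

### 4.3 Independent traits

**Theorem 4.3.** Impose Assumptions 1–3, and require the coordinates of $U$ to be independent.

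(a) Every interior point of the interval in Theorem 4.2 is attained with finitely many traits.

(b) Suppose that $0<p_i<p_j<p_{z'}=1$, that outcomes lie in $[0,1]$, and that $F_z,F_{z'}$ have no atoms and are strictly increasing on $[0,1]$. Then, for each fixed $d$, the supremum of $\Delta$ over compatible models with $d$ traits is strictly less than $R(z,z')$.

The proof is in Appendix A.7.

## 5 Covariates and estimation

Suppose the assumptions hold given a covariate $W$ with finitely many values. Models can then be chosen separately at each value. Under monotonicity, the sharp bounds are the averages of the conditional bounds with weights proportional to $\Pr(W=w)m(w)$. Without monotonicity the weights are unknown. The sharp upper bound on the SACE is then the maximum of $E\{\pi_W\rho_W(\pi_W)\}/E(\pi_W)$ over the admissible shares $(\pi_w)$, where $\rho_w(\pi)$ is the conditional version of the expression in braces in (3.1).

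For outcomes in $[0,1]$, the infimum in (4.2) may be restricted to $(\theta,y)\in[-1,1]\times[0,1]$. Indeed, the objective does not increase if we raise a negative $y$ to $0$, replace $(\theta,y)$ by $(\theta+y-1,1)$ when $y>1$, and then clip $\theta$ to $[-1,1]$. On this rectangle the integrals run over subsets of $[0,2]$. The objective is therefore locally Lipschitz in $(m,q,C,D)$ for the uniform norm, uniformly in $(\theta,y)$. Substituting empirical proportions and distribution functions from an i.i.d. sample of size $n$ estimates $R(z,z')$ with error $O_p(n^{-1/2})$.

## 6 Numerical comparison

Table 1 evaluates the bounds when all observed outcome distributions are standard normal and monotonicity holds. The last column uses Theorem B1. There, dominance ranks always-takers above compliers and compliers above never-takers.

**Table 1.** Population bounds.

| Additional assumption | SACE, $p_0=0.6,\ p_1=0.8$ | CACE without exclusion, uptake $0.4$ and $0.6$ |
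|---|---|---|
| None | $[-0.42,\ 0.42]$ | $[-2.18,\ 2.18]$ |
| Positive selection | $[-0.20,\ 0.42]$ | $[-2.18,\ 1.01]$ |
| Stochastic dominance | $[0,\ 0.42]$ | $[-2.18,\ 0]$ |

Using positive selection one arm at a time would give $1.42$ in place of $1.01$. For identical normal distributions the ratio is exactly $\sqrt2$.

## 7 Application to NSW data

For log earnings in the National Supported Work Demonstration, Chen, Cui and Yang report SACE bounds of $[-0.166,0.406]$ under monotonicity and $[0.080,0.406]$ after adding dominance. These figures suffice to check whether the positive sign follows from positive selection.

The employment rates are $p_1=140/185$ and $p_0=168/260$, so $\kappa=p_0/p_1=0.854$ and $\omega=0.587$. The function $\Gamma(u)=\int_0^u(Q_1-\mu_1)$ is convex. The reported bounds give
$$
\mu_1-\mu_0=0.080,\qquad \Gamma(\kappa)=-0.210,\qquad \Gamma(1-\kappa)=-0.278.
$$
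Convexity yields $\Gamma(\omega)\le-0.235$. The lower bound in Corollary 4.1 is therefore
$$
0.080+(1-p_1)\Gamma(\omega)/\omega\le-0.017 .
$$
Taking the published figures at face value and ignoring sampling error, positive selection on several traits is compatible with a negative wage effect.

## 8 Discussion

Stochastic dominance and the argument commonly offered for it have different identifying content. An analyst who accepts only the argument can use the bounds given here. Like dominance, positive selection concerns several potential outcomes at once and cannot be verified from the trial.

We have not determined the bounds for intermediate strata in trials with three or more arms when monotonicity fails, or for the population average effect in the instrumental variable model. We also leave confidence intervals to future work.

## Appendix A. Proofs

### A.1 Preliminaries

Independent variables are associated. Association is preserved by nondecreasing maps, by joining independent associated vectors, and by limits in distribution (Esary, Proschan and Walkup, 1967).

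A *fresh trait* is a uniform variable on $(0,1)$ independent of all earlier traits. The *law of $X$ on an event $A$* is the measure $\Pr(X\in\cdot\,,A)$. In every construction, $Z$ is drawn independently, and each arm $k$ outside the comparison has $Y(k)=Q_k(\varepsilon)$ for a fresh trait $\varepsilon$.

If $A\subset\{S(z)=1\}$ has probability $\pi>0$, the standard trimming bounds are
$$
\underline\mu_z(\pi/p_z)\le E\{Y(z)\mid A\}\le\overline\mu_z(\pi/p_z). \tag{A.1}
$$
For integrable $X$ and $0<\kappa\le1$, we also use the formula (Rockafellar and Uryasev, 2002)
$$
\overline\mu_X(\kappa)=\inf_\theta\{\theta+\kappa^{-1}E[X-\theta]_+\}. \tag{A.2}
$$

**Lemma A1.** Suppose a compatible model has effect $\Delta$ in a union of strata that survive in arms $z,z'$. Then every value between $\Delta$ and $\mu_z-\mu_{z'}$ is attained after adding two fresh traits.

*Proof.* Fix $t\in[0,1]$. For $k=z,z'$, consider the distribution that puts mass $t$ at the original $Y(k)$ and mass $1-t$ on $F_k$. Replace $Y(k)$ by the quantile of this distribution at a fresh trait. The new outcome is nondecreasing in all traits and has distribution $F_k$ among survivors. The new effect is $t\Delta+(1-t)(\mu_z-\mu_{z'})$. ∎

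For Theorems 3.1 and 4.2 it thus suffices to show that the upper bound is valid and attained. Exchanging the arms gives the lower bound, and Lemma A1 fills the interval.

### A.2 Proof of Theorem 3.1

*Validity.* Let $A$ be the event of survival in all arms, and $A'$ that of survival in all arms except possibly $z'$. Put $\pi=\Pr(A)$. Association gives $\pi\ge\prod_kp_k$ and $\Pr(A')\ge r$, and clearly $\pi\le\min_kp_k$.

Write $h(x)=p_{z'}\{1-F_{z'}(x)\}$. The events $A'$ and $\{S(z')=1,Y(z')>x\}$ are increasing, and $\Pr\{Y(z')\le x,A\}\le p_{z'}-h(x)$. Hence
$$
\Pr\{Y(z')>x,A\}\ge\max\{rh(x),\ \pi-p_{z'}+h(x)\}. \tag{A.3}
$$
Let $F^\omega$ be the image under $Q_{z'}$ of Lebesgue measure on $(0,\omega)$. The right side of (A.3) equals $\nu(x,\infty)$ for the measure
$$
\nu=rp_{z'}F_{z'}+(1-r)p_{z'}F^\omega,
$$
where the second term is omitted if $r=1$. This measure has mass $\pi$, and $\nu/\pi$ has mean $\lambda\mu_{z'}+(1-\lambda)\underline\mu_{z'}(\omega)$. Together with (A.1), this proves validity. The expression in (3.1) is finite and continuous in $\pi$, so its maximum exists.

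*Attainment.* Fix any admissible $\pi$. Take independent uniform traits $U_*$ and $U_k$ for $k\ne z'$. For these arms set
$$
S(k)=1\{U_*\ge1-p_k^{\gamma},\ U_k\ge1-p_k^{1-\gamma}\}.
$$
Then $\Pr(A')=(\min_{k\ne z'}p_k)^\gamma(\prod_{k\ne z'}p_k)^{1-\gamma}$, which equals $r$ for some $\gamma\in[0,1]$.

Code death in arm $z'$ as $-\infty$. Give the finite outcomes the law $\nu$ on $A'$ and the law $p_{z'}F_{z'}-\nu$ on its complement, and assign the remaining mass to death. This is possible because $\pi\le r$ and $p_{z'}-\pi\le1-r$. Since $\nu(x,\infty)\ge rh(x)$, the conditional distribution on $A'$ dominates that on its complement. The conditional quantile at a fresh trait is therefore nondecreasing in all traits, and it defines $S(z')$ and $Y(z')$.

Finally, use one fresh trait to draw $Y(z)$ from the highest fraction $\pi/p_z$ of $F_z$ on $A$, and from the remaining fraction on $\{S(z)=1\}\setminus A$. This is nondecreasing because $A$ is increasing. The resulting SACE is the expression in braces in (3.1). ∎

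### A.3 Proof of Theorem 3.2

The protected stratum has probability at least $p_1-p_0$. By (A.1), its mean of $Y(1)$ is at least $\underline\mu_1\{(p_1-p_0)/p_1\}$. By association, $Y(0)$ given $S(0)=0$ is stochastically smaller than $F_0$. The protected make up a fraction at least $\kappa=(p_1-p_0)/(1-p_0)$ of that group, so their mean of $Y(0)$ is at most $\overline\mu_0(\kappa)$.

For attainment, take independent uniform traits and $t\ge0$, and set
$$
S(0)=1\{U_1>1-p_0\},\qquad S(1)=\max[S(0),1\{U_2>1-\kappa\}],
$$
$$
Y(0)=Q_0(U_2)-t\{1-S(0)\}.
$$
With one fresh trait, draw $Y(1)$ from the highest fraction $p_0/p_1$ of $F_1$ when $S(0)=1$, and from the remaining fraction otherwise. The model is compatible and monotone. Its effect $\Delta_1$ equals the lower bound plus $t$. ∎

### A.4 A converse to the Harris inequality

Let $e,b\in(0,1]$ and $m=e+b-1>0$. Let $\mathcal S$ be the set of nonincreasing functions $\varphi:[0,e]\to[0,b]$ with integral $m$. For $\varphi\in\mathcal S$ define
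$$
\Phi(u)=\int_0^u\varphi,\qquad \Psi(v)=\int_0^e\min\{\varphi(u),v\}\,du=\min_{0\le u\le e}\{m-\Phi(u)+uv\}. \tag{A.4}
$$
These are the two marginal distribution functions of Lebesgue measure on the region under $\varphi$. Their derivatives lie in $[0,1]$. The first lemma is a conjugacy argument of the kind used by Lorentz (1949).

**Lemma A2.** Let $\mathcal P\subset[0,e]\times[0,m]$ and $\mathcal P'\subset[0,b]\times[0,m]$ have $(e,m)$ and $(b,m)$ in their respective closures. Suppose that $a+a'-m\le uv$ for all $(u,a)\in\mathcal P$ and $(v,a')\in\mathcal P'$. Then some $\varphi\in\mathcal S$ satisfies $a\le\Phi(u)$ on $\mathcal P$ and $a'\le\Psi(v)$ on $\mathcal P'$.

*Proof.* The inequalities persist when $(e,m)$ is added to $\mathcal P$ and $(0,0),(b,m)$ are added to $\mathcal P'$. Put
$$
\Phi(u)=\inf_{(v,a')\in\mathcal P'}(m-a'+uv).
$$
This function is concave with slopes in $[0,b]$, and $a\le\Phi(u)$ on $\mathcal P$. The added points give $\Phi(0)=0$ and $\Phi(e)=m$, so $\varphi=\Phi'$ belongs to $\mathcal S$. For $(v,a')\in\mathcal P'$ we have $a'\le m-\Phi(u)+uv$ for every $u$. Thus $a'\le\Psi(v)$ by (A.4). ∎

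The next lemma is the main construction. It realizes the entire region under $\varphi$ as the intersection of an increasing event and a decreasing event that together cover the population.

**Lemma A3.** For each $\varphi\in\mathcal S$ there are an associated vector $U$, an increasing event $E$, a decreasing event $B$ with $B^c\subset E$, a nonincreasing function $\tau$ of $U$ and a nondecreasing function $\delta$ of $U$ such that:

1. the law of $\tau$ on $E$ is Lebesgue measure on $(0,e)$;
2. the law of $\delta$ on $B$ is Lebesgue measure on $(0,b)$;
3. the law of $(\tau,\delta)$ on $M=E\cap B$ is Lebesgue measure on the region under $\varphi$.

If $\varphi$ takes finitely many values, $U$ can be chosen with independent coordinates.

*Proof.* If $b=1$, then $\varphi=1$ almost everywhere. Take $\tau,\delta$ independent and uniform, $U=(-\tau,\delta)$, $E=\{\tau\le e\}$, and $B$ the whole space.

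Suppose $b<1$. Let $N$ be a Poisson process on $(0,b]$ with intensity $1/(1-v)$, so that
$$
\Pr\{N\cap(v,v']=\emptyset\}=\frac{1-v'}{1-v}. \tag{A.5}
$$
Let $\delta$ and $\sigma$ be its smallest and largest points, with $\delta=b$ and $\sigma=0$ if $N$ is empty. Independently, draw $\tau$ from the density
$$
\frac{1-\varphi(u)}{1-b},\qquad 0<u<e,
$$
which integrates to $(e-m)/(1-b)=1$. Set
$$
U=(-\tau,\delta,-\sigma),\qquad E=\{\sigma\le\varphi(\tau)\},\qquad B=\{\sigma>0\}.
$$
Then $E$ is increasing, $B$ is decreasing, and $B^c\subset E$.

By (A.5), $\Pr(E\mid\tau=u)=(1-b)/\{1-\varphi(u)\}$. This cancels the density of $\tau$ and proves property 1. For $v\le b$, the interval $(0,v]$ contains a point with probability $v$, which proves property 2. For $v\le\varphi(u)$, the intervals $(0,v]$ and $(\varphi(u),b]$ are disjoint, so
$$
\Pr(\delta\le v,\ M\mid\tau=u)=v\,\frac{1-b}{1-\varphi(u)}.
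$$
Since $\delta\le\varphi(\tau)$ almost surely on $M$, this proves property 3.

To prove association, partition $(0,b]$ into finitely many intervals $(v_{k-1},v_k]$. Let $W_k$ be the smallest point of $N$ in the $k$th interval, or $1$ if there is none. The $W_k$ are independent. Let $\sigma^*=\max\{v_k:W_k<1\}$, with $\sigma^*=0$ if the set is empty. Both $\delta=\min(b,\min_kW_k)$ and $-\sigma^*$ are nondecreasing in $(W_k)$, so they are associated. As the mesh tends to zero, $\sigma^*\to\sigma$. Hence $(\delta,-\sigma)$ is associated, and so is $U$.

If $\varphi$ takes finitely many values, include them among the $v_k$. Replacing $\sigma$ by $\sigma^*$ then changes neither $E$ nor $B$, so $-\tau$ and the $W_k$ can serve as the traits. ∎

**Lemma A4.** Work in the model of Lemma A3.

(a) Let $\nu_1,\nu_0$ be measures on $\mathbb R$ with masses $m$ and $b-m$. Suppose that
$$
\nu_1(-\infty,x]\le\Psi\{(\nu_1+\nu_0)(-\infty,x]\}\quad\text{for all }x.
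$$
Then some function that is nondecreasing on $B$ has law $\nu_1$ on $M$ and $\nu_0$ on $B\setminus M$.

(b) Let the masses instead be $m$ and $e-m$, and suppose that
$$
\nu_1(x,\infty)\le\Phi\{(\nu_1+\nu_0)(x,\infty)\}\quad\text{for all }x.
$$
Then some function that is nondecreasing on $E$ has law $\nu_1$ on $M$ and $\nu_0$ on $E\setminus M$.

*Proof.* For (a), write $a_k(x)=\nu_k(-\infty,x]$ and $\Psi_0(v)=v-\Psi(v)$. The continuous functions $\Psi$ and $\Psi_0$ are the distribution functions of $\delta$ on $M$ and on $B\setminus M$. Define the nondecreasing functions
$$
h_1(v)=\sup\{x:a_1(x)\le\Psi(v)\},\qquad h_0(v)=\sup\{x:a_0(x)<\Psi_0(v)\}.
$$
By the quantile transformation, $h_1(\delta)$ on $M$ and $h_0(\delta)$ on $B\setminus M$ have the required laws.

The hypothesis says that $a_0\ge\Psi_0(a_0+a_1)$. Therefore $a_0(x)<\Psi_0(v)$ implies $a_0(x)+a_1(x)<v$, and hence $a_1(x)\le\Psi(v)$. Thus $h_0\le h_1$. Raising the traits within $B$ cannot lower $\delta$ or move a point out of $M$, so the combined function is nondecreasing on $B$.

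Part (b) follows by replacing $(U,B,\delta,\Psi,x)$ by $(-U,E,\tau,\Phi,-x)$. Its hypothesis extends to closed half-lines because $\Phi$ is continuous. ∎

### A.5 Proof of Theorem 4.1

*Necessity.* Define
$$
\mathcal C_x=\{S(j)=1,\ Y(z)>x\},\qquad \mathcal D_{x'}=\{S(i)=0\}\setminus\{S(z')=1,\ Y(z')>x'\}.
$$
The first event is increasing and has probability at most $C(x)$. The second is decreasing and has probability at most $D(x')$. By (2.1),
$$
\Pr\{Y(z)>x,\ Y(z')\le x',\ M\}=\Pr(\mathcal C_x\cap\mathcal D_{x'})\le\Pr(\mathcal C_x)\Pr(\mathcal D_{x'})\le C(x)D(x'). \tag{A.6}
$$
The left side is at least $m\{G'(x')-G(x)\}$. The other condition in (4.1) holds because $M\subset\{S(z')=1\}$.

*Sufficiency.* We first embed Lemma A3 in the trial. Put
$$
f(u)=Q_z(1-u/p_z),\qquad g(v)=Q_{z'}\{(v-q)/p_{z'}\}\quad(v>q),
$$
and $g(v)=-\infty$ for $v\le q$. Then $C(x)$ is the length of $\{u\in(0,e):f(u)>x\}$, and $D(x)$ is the length of $\{v\in(0,b):g(v)\le x\}$.

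**Lemma A5.** For each $\varphi\in\mathcal S$ there is a compatible model under Assumptions 1–3 in which $Y(z)=f(\tau)$ and $Y(z')=g(\xi)$ on $M$, where
$$
\Pr(\tau\le u,M)=\Phi(u),\qquad \Pr(\xi\le v,M)=\beta(v):=\min\{\Psi(v),[v-q]_+\}.
$$
If $\varphi$ takes finitely many values, the traits can be chosen independent.

*Proof.* Start from Lemma A3. The function $\beta$ is nondecreasing and 1-Lipschitz, with $\beta\le\Psi$ and $\beta(b)=m$. Apply Lemma A4(a) to the measures $d\beta$ and $dv-d\beta$ on $(0,b)$. Call the resulting function $\xi$, and clip it to $[0,b]$. On $B^c$ put $\xi=b+(1-b)\varepsilon$ for a fresh trait $\varepsilon$. Then $\xi$ is uniform on $(0,1)$ and nondecreasing everywhere.

The index $V=\xi+1_E+1_{B^c}$ is nondecreasing and has a continuous distribution function $F_V$. Put $\eta=1-F_V(V)$ and $S(k)=1\{\eta<p_k\}$. These indicators are nondecreasing, satisfy Assumption 3, and have the correct probabilities.

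The following identities of events hold almost surely. Because $V$ ranks $E^c$ below $M$ and $M$ below $B^c$, we have $\{S(j)=1\}=E$ and $\{S(i)=0\}=B$. Because $\beta(q)=0$ and $q<b$, the event $\{\xi\le q\}$ lies in $E^c$. It therefore equals $\{V\le q\}$. As it has probability $q$, it also equals $\{S(z')=0\}$. Hence $Y(z')=g(\xi)$ reproduces arm $z'$.

Let $\zeta=\tau$ on $E$ and $\zeta=\max(\eta,e)$ on $E^c$. This variable is nonincreasing and uniform, and $\{\zeta<p_z\}=\{S(z)=1\}$. Hence $Y(z)=f(\zeta)$ is nondecreasing and reproduces arm $z$. ∎

Now assume (4.1). Apply Lemma A2 to the points $(C(x),m\{1-G(x)\})$ and $(D(x'),mG'(x'))$. In the resulting model of Lemma A5,
$$
\Pr\{Y(z)>x,M\}=\Phi\{C(x)\}\ge m\{1-G(x)\},
$$
$$
\Pr\{Y(z')\le x',M\}=\min\big[\Psi\{D(x')\},\ b-q,\ p_{z'}F_{z'}(x')\big]\ge mG'(x').\qquad∎
$$

### A.6 Proof of Theorem 4.2 and Corollary 4.1

*Validity.* As in Chen, Cui and Yang, we integrate over outcome thresholds, but we shift one threshold by $\theta$. On $M$, for all $\theta,y$,
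$$
\begin{aligned}
Y(z)-Y(z')-\theta&\le[Y(z)-\max\{Y(z'),y\}-\theta]_++[y-Y(z')]_+\\
&=\int_y^\infty1\{Y(z)>s+\theta,\ Y(z')\le s\}\,ds+\int_{-\infty}^y1\{Y(z')\le s\}\,ds .
\end{aligned}
$$
Take expectations over $M$. Bound the first integral by (A.6), and the second by
$$
\Pr\{Y(z')\le s,M\}\le\min\{m,p_{z'}F_{z'}(s)\}\le D(s)-q.
$$
This gives $\Delta\le R(z,z')$.

*Attainment.* Put $k_y(u,v)=f(u)-\max\{g(v),y\}$. By Fubini's theorem, $m$ times the objective in (4.2) is the finite quantity
$$
m\theta+\int_0^e\!\!\int_0^b[k_y-\theta]_+\,dv\,du+\int_q^b[y-g]_+\,dv. \tag{A.7}
$$
For $\varphi\in\mathcal S$ define
$$
J(\varphi,y)=\int_0^e\!\!\int_0^{\varphi(u)}k_y\,dv\,du+\int_q^b[y-g]_+\,dv .
$$

First fix $y$. If $m<eb$, choose $\theta$ so that $m$ lies between the areas of $\{k_y>\theta\}$ and $\{k_y\ge\theta\}$ in $(0,e)\times(0,b)$. Since $k_y$ is nonincreasing in each argument, both sets are regions under nonincreasing functions. A convex combination $\varphi$ of those functions has integral $m$, and $J(\varphi,y)$ equals (A.7). If $m=eb$, take $\varphi=b$ and let $\theta\to-\infty$ in (A.7). In both cases,
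$$
\sup_\varphi J(\varphi,y)\ge mR(z,z'). \tag{A.8}
$$

Next fix $\varphi$. The effect $\Delta(\varphi)$ in the model of Lemma A5 satisfies
$$
m\Delta(\varphi)=\int f\,d\Phi-\int g\,d\beta. \tag{A.9}
$$
Write $\psi=\Psi'\in[0,1]$. The continuous function $v-q-\Psi(v)$ is nondecreasing, nonpositive at $q$ and nonnegative at $b$. Choose a zero $v_*\in[q,b]$. Then $\beta$ has density $1$ on $(q,v_*)$ and $\psi$ on $(v_*,b)$, and $\Psi(q)=\int_q^{v_*}(1-\psi)$. Consequently,
$$
\begin{aligned}
J(\varphi,y)&=\int f\,d\Phi-y\Psi(q)-\int_q^bg\psi+\int_q^b[y-g]_+(1-\psi)\\
&=m\Delta(\varphi)+\int_q^{v_*}[g-y]_+(1-\psi)+\int_{v_*}^b[y-g]_+(1-\psi).
\end{aligned}
$$
Thus $J$ is continuous and convex in $y$, and $\inf_yJ(\varphi,y)=m\Delta(\varphi)$. For the last claim, take $y=g(v_*)$ if $q<v_*<b$, let $y\to-\infty$ if $v_*=q$, and let $y\to\infty$ if $v_*=b$.

The set $\mathcal S$ is convex, and compact in $L^1$ by Helly's selection theorem. The function $J$ is continuous in $\varphi$ because $k_y$ is integrable, and concave in $\varphi$ because $k_y$ is nonincreasing in $v$. Sion's (1958) theorem allows the supremum and infimum of a separately continuous concave–convex function to be exchanged when one of the two convex domains is compact. With (A.8), it gives
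$$
\max_\varphi m\Delta(\varphi)=\max_\varphi\inf_yJ=\inf_y\max_\varphi J\ge mR(z,z').
$$
The maximum exists because $\inf_yJ$ is upper semicontinuous. The bound is therefore finite and attained.

If $q=0$, then $C(s+\theta)D(s)\le D(s)$, so the infimum over $y$ in (4.2) is approached as $y\to-\infty$. Formula (4.3) then follows from (A.7) and (A.2). ∎

*Proof of Corollary 4.1.* Here $b=1$ and $e=m=p_0$, so $\varphi=1$ and $\Psi(v)=p_0v$. For $(z,z')=(1,0)$ we have $\beta(v)=[v-q]_+$, and (A.9) gives the upper bound. For $(z,z')=(0,1)$ we have $v_*-q=p_1\omega$, so
$$
\int g\,d\beta=p_0p_1\mu_1+(1-p_0)p_1\omega\,\underline\mu_1(\omega)=p_0\{p_1\mu_1+(1-p_1)\underline\mu_1(\omega)\}.
$$
Since $\int f\,d\Phi=p_0\mu_0$, this gives the lower bound. ∎

### A.7 Proof of Theorem 4.3

(a) Average an optimal $\varphi$ over $n$ equal subintervals of $[0,e]$. This gives $\varphi_n\in\mathcal S$ with finitely many values, and $\varphi_n\to\varphi$ in $L^1$. The corresponding $\Phi_n,\beta_n$ converge uniformly to $\Phi,\beta$ and have densities bounded by one. Since $f$ and $g$ are integrable on $(0,e)$ and $(q,b)$, (A.9) gives $\Delta(\varphi_n)\to R(z,z')$. Lemmas A5 and A1, applied to both orders of the arms, complete the proof.

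(b) By quantile transformations we may take the $d$ traits to be uniform. Code death as $-1$. A model is then a finite collection of nondecreasing functions from $(0,1)^d$ to $\{-1\}\cup[0,1]$. By the multivariate Helly theorem, every sequence of such collections has an almost everywhere convergent subsequence with a nondecreasing limit. Passing to the limit preserves the observed distribution and Assumption 3, and the effects converge. The supremum is therefore attained.

Suppose it equals $R(z,z')$. Here $q=0$ and $0<m<eb$. Choose $\theta$ so that $\{f(u)-g(v)>\theta\}$ has area $m$ in $(0,e)\times(0,b)$. Then
$$
m(\Delta-\theta)\le E\big([Y(z)-Y(z')-\theta]_+1_M\big)\le\int C(s+\theta)D(s)\,ds=m\{R(z,z')-\theta\},
$$
so both inequalities are equalities. Hence $Y(z)-Y(z')\ge\theta$ almost surely on $M$, and (A.6) is an equality throughout at $(x,x')=(s+\theta,s)$ for almost every $s$.

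Since $0<m<eb$, we have $f(e-)-g(b)<\theta<1$. The intervals $(f(e-)-\theta,1-\theta)$ and $(0,g(b))$ therefore overlap. On their intersection, $C(s+\theta)$ is positive and strictly decreasing, and $D(s)$ is positive and strictly increasing. For almost every $s$ there, $\mathcal C_{s+\theta}$ and $\mathcal D_s$ are independent and have exactly these probabilities.

We use the standard equality case of the Harris inequality: uncorrelated bounded nondecreasing functions $h,k$ of independent variables depend on disjoint sets of coordinates. To see this, write
$$
\operatorname{Cov}(h,k)=E\operatorname{Cov}(h,k\mid U_l)+\operatorname{Cov}\{E(h\mid U_l),E(k\mid U_l)\}.
$$
Both terms are nonnegative, so the second vanishes. Two nonconstant nondecreasing functions of one variable have positive covariance, so one of the conditional means is almost surely constant. By monotonicity, the corresponding function almost surely does not depend on $U_l$.

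There are only $2^d$ sets of coordinates. Hence there are $s_1<s_2<s_3$ as above and a set $I$ such that each $\mathcal C_{s_l+\theta}$ depends only on $U_I$ and each $\mathcal D_{s_l}$ only on $U_{I^c}$. The events
$$
\mathcal C_{s_1+\theta}\setminus\mathcal C_{s_2+\theta}\qquad\text{and}\qquad\mathcal D_{s_3}\setminus\mathcal D_{s_2}
$$
are then independent and have positive probabilities. Their intersection lies in $M$, and on it $Y(z)\le s_2+\theta<Y(z')+\theta$. This is a contradiction. ∎

## Appendix B. Extension: CACE and instrumental inequalities

Let $Z\in\{0,1\}$ be randomized, let $T(z)\in\{0,1\}$ be the treatment received, and let $Y(z)$ be an integrable outcome. We observe $Z$, $T=T(Z)$ and $Y=Y(Z)$ for everyone. Define
$$
e=\Pr(T=1\mid Z=1),\qquad b=\Pr(T=0\mid Z=0),\qquad m=e+b-1,
$$
and assume $m>0$. The CACE is $E\{Y(1)-Y(0)\mid T(1)>T(0)\}$.

**Assumption 2′ (Positive selection).** $T(0)$ and $T(1)$ are nondecreasing functions of an associated vector $U$. Each $Y(z)$ is a nondecreasing function of $U$ on $\{T(z)=0\}$ and on $\{T(z)=1\}$.

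Let $X$ and $X'$ be independent, distributed as $Y$ given $Z=T=1$ and as $Y$ given $Z=T=0$.

**Theorem B1.** Impose Assumption 2′ and no exclusion restriction. With or without the restriction $T(1)\ge T(0)$, the identified set of the CACE is
$$
\left[\underline\mu_X\Big(\frac me\Big)-\overline\mu_{X'}\Big(\frac mb\Big),\ \ \overline\mu_{X-X'}\Big(\frac m{eb}\Big)\right].
$$

*Proof.* The compliers have probability $m'\ge m$, so the lower bound follows from trimming. Apply (2.1) to $\{T(1)=1,Y(1)>s+\theta\}$ and $\{T(0)=0,Y(0)\le s\}$, and integrate over $s$. This gives
$$
m'(\mathrm{CACE}-\theta)\le eb\,E[X-X'-\theta]_+ .
$$
The upper bound follows from $m'\ge m$ and (A.2).

To attain it, put $f(u)=Q_X(1-u/e)$ and $g(v)=Q_{X'}(v/b)$. As in the proof of (A.8), choose $\varphi\in\mathcal S$ so that the region under $\varphi$ carries the largest values of $f(u)-g(v)$. In Lemma A3, set $T(1)=1_E$ and $T(0)=1_{B^c}$, with $Y(1)=f(\tau)$ on $E$ and $Y(0)=g(\delta)$ on $B$. Generate the other two observed cells from a fresh trait. This model is compatible and monotone, and by property 3 its CACE is the upper bound.

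The lower bound is attained with one uniform trait. Take $T(1)=1\{U>1-e\}$ and $T(0)=1\{U>b\}$, and arrange the outcomes in increasing order within each cell. The argument of Lemma A1, applied within cells, fills the interval. ∎

Now add monotonicity, $T(1)\ge T(0)$, and exclusion, meaning that $Y(1)=Y(0)$ whenever $T(1)=T(0)$. Write $P_{tz}(\cdot)=\Pr(Y\in\cdot\,,T=t\mid Z=z)$. Without positive selection, the testable implications are $P_{11}\ge P_{10}$ and $P_{00}\ge P_{01}$ as measures (Balke and Pearl, 1997; Kitagawa, 2015).

**Theorem B2.** An observed distribution with $m>0$ is compatible with randomization, monotonicity, exclusion and Assumption 2′ if and only if $P_{11}\ge P_{10}$, $P_{00}\ge P_{01}$ and, for all $x,x'$,
$$
(P_{11}-P_{10})(x,\infty)+(P_{00}-P_{01})(-\infty,x']-m\ \le\ P_{11}(x,\infty)\,P_{00}(-\infty,x'] . \tag{B.1}
$$

*Proof.* Under monotonicity and exclusion, $P_{11}-P_{10}$ and $P_{00}-P_{01}$ are the laws of $Y(1)$ and $Y(0)$ on the compliers. The left side of (B.1) is therefore at most the probability of the intersection of $\{T(1)=1,Y(1)>x\}$ and $\{T(0)=0,Y(0)\le x'\}$. Necessity follows from (2.1).

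Conversely, apply Lemma A2 to the points
$$
\big(P_{11}(x,\infty),\ (P_{11}-P_{10})(x,\infty)\big),\qquad \big(P_{00}(-\infty,x'],\ (P_{00}-P_{01})(-\infty,x']\big),
$$
and take the model of Lemma A3. Lemma A4 gives a function $X_1$, nondecreasing on $E$, with laws $P_{11}-P_{10}$ on $M$ and $P_{10}$ on $B^c$. It also gives a function $X_0$, nondecreasing on $B$, with laws $P_{00}-P_{01}$ on $M$ and $P_{01}$ on $E^c$. Set $T(1)=1_E$, $T(0)=1_{B^c}$ and $Y(z)=X_{T(z)}$. This model satisfies all the assumptions and reproduces the four measures $P_{tz}$. ∎
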